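\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}_n}
\newcommand{\Cs}{C_{\mathrm{social}}}
\newcommand{\Cc}{C_{\mathrm{cog}}}

\begin{document}
\title{A Short Convergence Proof for Pareto-Improvement-Driven Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Pareto-improvement-driven opinion dynamics of Luo, Zhang, Liu, Zhu and Mei, a randomly activated individual adopts an opinion that raises neither their social pressure nor their distance from the truth. Opinions lie in a finite integer interval containing the truth, and every permitted update has probability bounded away from zero. Luo et al.\ proved almost-sure finite-time convergence on every influence network by building an update sequence from repeated cohesive expansions. This paper gives a proof of a few lines that starts from the definition of the model. The total distance from the truth never increases, and a midpoint argument shows that it can decrease at every non-equilibrium state. The proof uses no network structure and also bounds the expected convergence time. For uniform choices and a fixed opinion set, the worst-case expected time is quadratic in the number of individuals. We also recover the other five theorems of Luo et al. In particular, one extremal argument replaces the four lemmas behind their result that consensus on truth is never almost sure when nobody initially expresses it.
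\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
People who state an opinion in public may wish both to agree with their neighbors and to say what they believe. Luo et al.~\cite{Luo} model these wishes as two costs that cannot be traded against each other: an opinion change is permitted only if neither cost goes up. The resulting Pareto-Improvement-Driven (PID) opinion dynamics can stop at a consensus that everybody knows to be false, and so offers a model of pluralistic ignorance.

The main theorem about this model, \cite[Theorem~2]{Luo}, says that it almost surely reaches an equilibrium in finite time, whatever the network and the initial state. The criteria for consensus and for successful seeding rest on it. Its proof in~\cite{Luo} is a long construction. We show that the theorem follows directly from the convexity of the social cost.

\subsection{Literature review}
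The only earlier proof known to us is that of~\cite{Luo}. It follows the strategy used by Mei et al.~\cite{Mei} for weighted-median dynamics. A Markov-chain lemma first reduces the problem to finding one path to equilibrium from each state. The path is then built threshold by threshold on one side of the truth, with a cohesive expansion at each threshold. The construction is repeated on the other side, and one checks that the second sweep preserves the outcome of the first. The endpoint is recognized as an equilibrium through strictly cohesive sets, a variant of a notion of Morris~\cite{Morris}.

Our proof uses a different, equally standard principle. Games in which an equilibrium can be reached from every state by improving moves are called weakly acyclic~\cite{Young}. They can be characterized by a function that improves along some move from each non-equilibrium state; see~\cite{Marden,Milchtaich}. Reachability alone allows exponentially slow convergence, as Hoefer et al.~\cite{Hoefer} show for another opinion model. If the function also never worsens, the additive drift argument~\cite{HeYao} bounds the expected time. Paths along which each player moves in one direction only, as in our Section~III.C, are familiar from coordination games~\cite{Arditti}.

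Several of our ingredients already appear in~\cite{Luo}. The monotonicity of the cognitive cost is noted there. Convexity is used in its Lemmas~2 and~3 to replace a jump across the truth by a move to the truth, in the study of truth emergence. The slope computation in our Lemma~\ref{lem:step} comes from the proof of its Theorem~1.

\subsection{Statement of contributions}
All results concern the model of Section~II: a finite integer opinion interval containing the truth, a row-stochastic influence matrix, and a positive lower bound on the probability of each legal update. Theorems~1--6 and Corollary~1 carry the same numbers as in~\cite{Luo}. No result of~\cite{Luo} is assumed.

Our main contribution is the proof of Theorem~\ref{th:conv}, on convergence. It consists of the observation that monotonicity and convexity already suffice. It needs no lemma, no description of the equilibria, no cohesive sets and no prescribed order of updates. It also yields a bound on the expected convergence time, which~\cite{Luo} does not give.

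Our second contribution is a short proof of Theorem~\ref{th:fail}, on the failure of truth to emerge. In~\cite{Luo}, a path to truthful consensus is modified twice, each modification is shown to be legal by induction, and a three-opinion system is then analyzed. We instead examine one extremal reachable state.

The remaining results are included so that all six theorems can be checked in one place. Our deductions of Theorems~\ref{th:cons} and~\ref{th:seed} and Corollary~\ref{cor:prev} from Theorems~\ref{th:equi} and~\ref{th:conv} are essentially those of~\cite{Luo}.

\subsection{Organization}
Section~II recalls the model. Section~III contains the theorems and their proofs, and Section~IV concludes. The Appendix treats the convergence time under uniform choices.

\section{Notations and model setup}
Let $\V=\{1,\dots,n\}$ be the set of individuals, or nodes, and let $W=(w_{ij})$ be a row-stochastic influence matrix. For $\calS\subseteq\V$, write $w_i(\calS)=\sum_{j\in\calS}w_{ij}$. The opinion set is $\bO=\{m,m+1,\dots,M\}$ with integers $m<M$, and $\theta\in\bO$ is the truth.

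A state is a vector $x\in\bO^n$. It is a consensus if it is a multiple of the all-ones vector $\one$. Put $\V_{\le z}(x)=\{j\in\V\mid x_j\le z\}$, and use the same notation with $\ge$, $<$, $>$ and $=$. At state $x$, the social and cognitive costs to node $i$ of expressing $z$ are
\[
\Cs^i(z;x)=\sum_{j=1}^n w_{ij}|z-x_j|,\qquad \Cc^i(z)=|z-\theta|.
\]
Both are convex in $z$.

\begin{definition}[PID opinion dynamics~\cite{Luo}]\label{def:pid}
Let $P_i(x)$ consist of all $z\in\bO$ such that
\[
\Cs^i(z;x)\le\Cs^i(x_i;x)\quad\text{and}\quad \Cc^i(z)\le\Cc^i(x_i).
\]
The update $(i,z)$ replaces $x_i$ by $z$. It is legal at $x$ if $z\in P_i(x)$. To obtain $x(t+1)$ from $x(t)$, draw $i$ uniformly from $\V$, draw $z$ at random from $P_i(x(t))$, and apply $(i,z)$. A state $x$ is an equilibrium if $P_i(x)=\{x_i\}$ for all $i$.
\end{definition}

The law of $z$ is not specified in~\cite{Luo}, where the process is treated as a finite Markov chain in which every legal update has positive probability. We use only the following consequence: there is an $\varepsilon>0$ such that, given the past, each legal update occurs with probability at least $\varepsilon$. Some requirement of this kind is necessary, since keeping one's opinion is always legal.

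A state is \emph{reachable} from $x$ if a finite, possibly empty, sequence of legal updates leads to it. A node holding $\theta$ never moves, because its cognitive cost is zero.

\section{Theoretical analysis of the PID opinion dynamics}

\subsection{Basic properties: equilibria and convergence}
We begin with the equilibria, which are needed from Section~III.B on. A reader interested only in convergence can go straight to Theorem~\ref{th:conv}.

\begin{definition}[Strictly cohesive set]
A set $\calS\subseteq\V$ is strictly cohesive if $w_i(\calS)>1/2$ for every $i\in\calS$. In particular, $\emptyset$ and $\V$ are strictly cohesive.
\end{definition}

For a node with $x_i\ne\theta$, collect the nodes that are level with it or behind it, as seen from the truth:
\[
\calB_i(x)=\begin{cases}\V_{\le x_i}(x),&\text{if }x_i<\theta,\\ \V_{\ge x_i}(x),&\text{if }x_i>\theta.\end{cases}
\]

\begin{lemma}[When a node can move]\label{lem:step}
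Let $x_i\ne\theta$.
\begin{enumerate}
\item If $w_i(\calB_i(x))>1/2$, then $P_i(x)=\{x_i\}$.
\item Otherwise, $P_i(x)$ contains every $z\in\bO$ such that $|z-\theta|\le|x_i-\theta|$ and no entry of $x$ lies strictly between $x_i$ and $z$. In particular, node $i$ can take a unit step toward $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, let $x_i<\theta$. Any $z$ with $|z-\theta|\le|x_i-\theta|$ then satisfies $z\ge x_i$. The difference $|z-x_j|-|x_i-x_j|$ equals $z-x_i$ for $j\in\calB_i(x)$. For other $j$ it is at least $-(z-x_i)$, with equality if $x_j\ge z$. Hence
\[
\Cs^i(z;x)-\Cs^i(x_i;x)\ge(z-x_i)\big(2w_i(\calB_i(x))-1\big),
\]
with equality if no entry of $x$ lies strictly between $x_i$ and $z$. Both statements follow.
\end{proof}

\begin{theorem}[Set of equilibria]\label{th:equi}
A state $x$ is an equilibrium if and only if the sets $\V_{\le z}(x)$ with $z<\theta$ and the sets $\V_{\ge z}(x)$ with $z>\theta$, where $z\in\bO$, are all strictly cohesive.
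\end{theorem}
\begin{proof}
By Lemma~\ref{lem:step}, $x$ is an equilibrium exactly when $w_i(\calB_i(x))>1/2$ for all $i$ with $x_i\ne\theta$. Each $\calB_i(x)$ is a listed set containing $i$, which gives the ``if'' part. Each listed set contains $\calB_i(x)$ for all its members $i$, which gives the ``only if'' part.
\end{proof}

Consensus states, listed separately in~\cite{Luo}, satisfy this condition because their level sets are $\emptyset$ or $\V$. Taking $z=\theta\pm1$, when these lie in $\bO$, shows that $\V_{<\theta}(x)$ and $\V_{>\theta}(x)$ are strictly cohesive at every equilibrium.

We now come to the main theorem. Its proof uses only Section~II.

\begin{theorem}[Almost-sure finite-time convergence]\label{th:conv}
Consider the PID opinion dynamics with any influence matrix and any $x(0)\in\bO^n$. Let $T$ be the first time at which $x(t)$ is an equilibrium, and put $\Phi(x)=\sum_i|x_i-\theta|$. Then
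\[
\bE[T]\le\Phi(x(0))/\varepsilon .
\]
In particular, $T$ is almost surely finite.
\end{theorem}
\begin{proof}
No legal update increases the non-negative integer $\Phi$. We claim that at any non-equilibrium state $x$ some legal update decreases it. Choose $i$ and $z\in P_i(x)$ with $z\ne x_i$. If $z$ is closer to $\theta$ than $x_i$ is, use $(i,z)$. Otherwise $z$ and $x_i$ are distinct and equally far from $\theta$, so $\theta$ is their midpoint. By convexity,
\begin{align*}
\Cs^i(\theta;x)&\le\tfrac12\Cs^i(x_i;x)+\tfrac12\Cs^i(z;x)\\
&\le\Cs^i(x_i;x),
\end{align*}
so $(i,\theta)$ is legal, and it decreases $\Phi$.

Thus, until time $T$, each step lowers $\Phi$ by at least $1$ with conditional probability at least $\varepsilon$. Therefore
\begin{equation}\label{eq:drift}
\varepsilon\,\bP(T>t)\le\bE[\Phi(x(t))]-\bE[\Phi(x(t+1))].
\end{equation}
Summing over $t\ge0$ gives $\varepsilon\,\bE[T]\le\Phi(x(0))$.
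\end{proof}

\begin{remark}
The only opinion change that leaves $\Phi$ unchanged is a reflection across the truth, and a node that may reflect may also stop halfway. The network enters only through convexity. The same proof therefore applies to any social costs that are convex in $z$, such as quadratic ones. It also allows individual truths $\theta_i\in\bO$, with $\Phi(x)=\sum_i|x_i-\theta_i|$.
\end{remark}

For uniform choices the estimate can be sharpened, and its order in $n$ is then optimal. The proof is in the Appendix.

\begin{proposition}[Convergence time under uniform choices]\label{prop:time}
Suppose the activated node draws uniformly from $P_i(x(t))$. Then
\[
\bE[T]\le3n\,\Phi(x(0))\le3(M-m)n^2.
\]
For every $n\ge2$, $\bO$ and $\theta$, some network and initial state have $\bE[T]\ge n(n-1)$.
\end{proposition}

\subsection{Consensus and prevalence of the truth}
The following observation supplies every obstruction used in the rest of the paper.

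\begin{lemma}[Unanimous strictly cohesive sets]\label{lem:frozen}
If all members of a strictly cohesive set $\calS$ hold the same opinion, they keep it along every legal update sequence.
\end{lemma}
\begin{proof}
This is clear if the opinion is $\theta$. Otherwise, as long as they all hold it, $\calS\subseteq\calB_i(x)$ for each $i\in\calS$. By Lemma~\ref{lem:step}, none of them can be the first to move.
\end{proof}

\begin{theorem}[Necessary and sufficient condition for consensus]\label{th:cons}
The following statements are equivalent:
\begin{enumerate}
\item From every initial state, the PID opinion dynamics almost surely reaches a consensus equilibrium in finite time.
\item $\V$ is the only non-empty strictly cohesive set.
\end{enumerate}
\end{theorem}
\begin{proof}
``1) $\Rightarrow$ 2)'': Suppose $\calS$ is strictly cohesive and $\emptyset\ne\calS\ne\V$. Give its members a common opinion other than $\theta$, and give all other nodes $\theta$. By Lemma~\ref{lem:frozen}, this non-consensus state never changes.

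``2) $\Rightarrow$ 1)'': By Theorem~\ref{th:conv}, it suffices to show that every equilibrium $x\ne\theta\one$ is a consensus. The smallest entry of $x$ is below $\theta$, or the largest is above $\theta$. By Theorem~\ref{th:equi}, the nodes holding that extreme opinion form a non-empty strictly cohesive set, which must be $\V$.
\end{proof}

The word ``non-empty'', here and in Theorem~\ref{th:seed}, is implicit in the statements of~\cite{Luo}.

\begin{corollary}[Prevalence of truth]\label{cor:prev}
The dynamics almost surely reaches $\theta\one$ from every initial state having an entry $\theta$ if and only if $\V$ is the only non-empty strictly cohesive set.
\end{corollary}
\begin{proof}
A node at $\theta$ stays there, so Theorem~\ref{th:cons} gives the ``if'' part. The non-consensus state built in its proof has an entry $\theta$, which gives the ``only if'' part.
\end{proof}

\subsection{Emergence of the truth}
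Suppose now that nobody expresses $\theta$. Every social cost is then affine on $[\theta-1,\theta+1]$. If both endpoints are available opinions, a node that may step onto the truth may therefore also step over it. This lets us steer the group toward an opinion next to the truth.

\begin{theorem}[Almost-sure emergence of truth cannot be guaranteed]\label{th:fail}
If no entry of $x(0)$ equals $\theta$, then an equilibrium other than $\theta\one$ is reachable from $x(0)$.
\end{theorem}
\begin{proof}
After translating and, if necessary, reflecting the opinions, we may assume $\theta=0$ and $1\in\bO$. Among the states that are reachable from $x(0)$ and have no zero entry, choose $y$ minimizing $\sum_i|y_i-1|$. If $y=\one$, we are done. Otherwise, the smallest entry of $y$ is negative or the largest exceeds $1$. Let $v$ be such an extreme entry and put $\calS=\V_{=v}(y)$, so that $\calB_i(y)=\calS$ for all $i\in\calS$.

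Let $z$ be the next non-zero integer after $v$ in the direction of~$1$:
\[
z=\begin{cases}v+1,&\text{if }v\le-2,\\ 1,&\text{if }v=-1,\\ v-1,&\text{if }v\ge2.\end{cases}
\]
Then $z\in\bO$, $|z|\le|v|$, and no entry of $y$ lies strictly between $v$ and $z$. If some $i\in\calS$ had $w_i(\calS)\le1/2$, the update $(i,z)$ would be legal by Lemma~\ref{lem:step}. Since $z\ne0$ and $|z-1|<|v-1|$, this would contradict the choice of $y$.

Hence $\calS$ is strictly cohesive. By Theorem~\ref{th:conv}, some equilibrium is reachable from $y$. By Lemma~\ref{lem:frozen}, the members of $\calS$ still hold $v\ne0$ there.
\end{proof}

Every finite legal sequence has positive probability. So, on any network, a group without an initial truth-teller risks ending in false consensus or in disagreement. The next theorem gives a condition under which truth remains a possible outcome.

\begin{theorem}[Sufficient condition for truth to possibly emerge]\label{th:poss}
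If neither $\V_{<\theta}(x(0))$ nor $\V_{>\theta}(x(0))$ has a non-empty strictly cohesive subset, then $\theta\one$ is reachable from $x(0)$.
\end{theorem}
\begin{proof}
Make legal unit steps toward $\theta$, in any order, while one is available. Each lowers $\Phi$, so the procedure stops. By Lemma~\ref{lem:step}, it stops at an equilibrium $y$. No node has crossed $\theta$, so the strictly cohesive sets $\V_{<\theta}(y)$ and $\V_{>\theta}(y)$ lie in $\V_{<\theta}(x(0))$ and $\V_{>\theta}(x(0))$, respectively. Both are therefore empty.
\end{proof}

\subsection{Guiding the system to truth via initial seeding}
It remains to identify the sets of initial truth-tellers that force everyone else to follow.

\begin{theorem}[Consensus on truth via initial seeding]\label{th:seed}
For $\I\subseteq\V$, the following statements are equivalent:
\begin{enumerate}
\item The dynamics almost surely reaches $\theta\one$ from every initial state in which all nodes of $\I$ hold $\theta$.
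\item $\I$ meets every non-empty strictly cohesive set.
\end{enumerate}
\end{theorem}
\begin{proof}
``2) $\Rightarrow$ 1)'': By Theorem~\ref{th:conv}, the dynamics almost surely reaches an equilibrium $y$. The strictly cohesive sets $\V_{<\theta}(y)$ and $\V_{>\theta}(y)$ miss $\I$, whose members never move. Hence both are empty.

``1) $\Rightarrow$ 2)'': If a non-empty strictly cohesive set misses $\I$, start its members at a common opinion other than $\theta$ and all other nodes at $\theta$. By Lemma~\ref{lem:frozen}, $\theta\one$ is never reached.
\end{proof}

\section{Conclusions}
The PID opinion dynamics converges because nobody can move away from the truth, while anybody who can move at all can move closer to it. Strictly cohesive sets determine where the process can stop, but they are not needed to show that it stops. The same argument bounds the expected stopping time. Under uniform choices the bound has the right order in $n$ for a fixed opinion set. We have not determined the best dependence on the number of opinions.

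\appendices
\section{Proof of Proposition~\ref{prop:time}}
Let $x$ be a non-equilibrium state. The proof of Theorem~\ref{th:conv} gives a node $i$ such that $P_i(x)$ has $s\ge1$ elements strictly closer to $\theta$ than $x_i$. Its only other possible elements are $x_i$ and $2\theta-x_i$. The next step thus lowers $\Phi$ with probability at least
\[
\frac1n\cdot\frac{s}{s+2}\ge\frac1{3n}.
\]
So \eqref{eq:drift} holds with $1/(3n)$ in place of $\varepsilon$. Together with $\Phi\le n(M-m)$, this gives the upper bounds.

For the lower bound, take $w_{11}=1$ and $w_{i,i-1}=1$ for $i\ge2$. Start node $1$ at $\theta$ and all others at a common opinion $v\ne\theta$. The only reachable equilibrium is $\theta\one$, because the lowest-numbered node not at $\theta$ can always move to $\theta$.

Put $\tau_1=0$, and for $i\ge2$ let $\tau_i$ be the time of node $i$'s first opinion change. Then $\tau_i\le T$. A node cannot move while it agrees with its predecessor, since any move would raise its social cost from zero. Hence $\tau_i$ is no earlier than the first activation of $i$ after $\tau_{i-1}$, and $\bE[\tau_i-\tau_{i-1}]\ge n$. Summing over $i=2,\dots,n$ gives $\bE[T]\ge n(n-1)$.

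\end{document}
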